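# Strong Consistency of Product Dirichlet Process Mixtures: An Elementary Proof without Tail Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong posterior consistency for Gaussian location-scale mixtures is usually derived from metric entropy bounds weighted by prior mass. Yao and Kundu take this route for their product of Dirichlet process mixture for functional data (fPDPM), under four tail conditions on the base measures. We give a short elementary proof of their consistency theorem that needs none of the four conditions and yields almost sure convergence. The main observation is that a Gaussian which is sensitive to rounding its parameters lives on a thin slab, and such slabs can be cut out of the sets used for testing. We also determine the range of the theorem. Among densities satisfying the regularity conditions of Yao and Kundu, consistency holds exactly on the $L_1$ closure of the model, and an example shows that this restriction cannot be dropped.

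## 1 Introduction

Dirichlet process (DP) mixtures are a standard tool for clustering and density estimation. To cluster functions, Yao and Kundu [1] expand each function in a wavelet basis. They place independent DP priors on the coefficients at each resolution and on the error covariance. Their main theorem states that the resulting posterior is strongly consistent, meaning that it concentrates on $L_1$ neighborhoods of the true density.

Results of this kind start from Schwartz [2], who obtained weak consistency from a Kullback–Leibler (KL) support condition. Two classical methods upgrade this to strong consistency. The first uses a sieve of small entropy and large prior mass [3, 4, 5]. The second sums square roots of prior masses over a partition [6, 7, 8]. Canale and De Blasi [9] combined the two for multivariate location-scale mixtures, and their argument was adapted to product priors by Kundu and Lukemire [10] and in [1]. Recently, Bariletto and Walker [11] removed several customary prior restrictions for univariate location mixtures with a common scale. Their mixture results do not cover mixing over covariance matrices.

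The proofs in [1, 9, 10] approximate every mixture in the sieve in $L_1$. This is costly for components that are (1) remote, (2) very diffuse, or (3) nearly singular, and the tail conditions are there to pay that cost.

Our aim is to avoid the approximation altogether. To distinguish the true law $F_0$ from a mixture $F$, it is enough to have one set $A$ with $F(A)$ noticeably smaller than $F_0(A)$. Components of the first two kinds put little mass on a fixed ball. Components of the third kind put little mass outside a thin slab. We therefore choose $A$ inside the ball and outside the slabs. A single uniform grid on the parameters then produces few enough sets for a union bound.

Section 2 describes the model, states the results and compares them with earlier work. Section 3 is a brief discussion. All proofs are in the Supplementary Material that follows.

## 2 Methodology

### 2.1 Basis Expansion

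Each function is observed at a fixed number $L\ge2$ of points and is modeled as
$$
y=\sum_{j=0}^J\Psi_j\beta_j+\Sigma^{1/2}Z,\qquad Z\sim N_L(0,I).
$$
The matrix $\Psi=[\Psi_0,\dots,\Psi_J]$ has orthonormal columns. The block sizes play no role below, and neither does the presence of a scaling column.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\lambda_1\ge\dots\ge\lambda_L$ for eigenvalues. The laws with densities $f,f',f_0$ are $F,F',F_0$.

For $\xi=(\beta_0,\dots,\beta_J,S)$ with $S$ symmetric positive definite, put $\mu=\sum_j\Psi_j\beta_j$ and let $K_\xi$ be the law of $\mu+SZ$. By orthonormality,
$$
\|\xi\|^2=\|\mu\|^2+\|S\|^2,\qquad \|\xi'-\xi\|^2=\|\mu'-\mu\|^2+\|S'-S\|^2 .
$$

### 2.2 Product of Dirichlet Process Prior

Let $m=J+2$, and let $P_j\sim\mathrm{DP}(\alpha_j,P_j^*)$, $j=0,\dots,J+1$, be independent. For $j\le J$, $P_j$ is the distribution of $\beta_j$. The last factor $P_{J+1}$ is the distribution of $\Sigma$, and we also write $P^*_\Sigma$ for its base measure. The fPDPM prior is the law of
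$$
f_P(y)=\int\phi_\Sigma\Big(y-\sum_{j=0}^J\Psi_j\beta_j\Big)\,dP_0(\beta_0)\cdots dP_J(\beta_J)\,dP_{J+1}(\Sigma),\tag{1}
$$
where $\phi_\Sigma$ is the $N_L(0,\Sigma)$ density. The low-rank version $\Sigma=\Lambda\Lambda^{\mathsf T}+\sigma^2I$ of [1] is included, because the image of a DP under a measurable map is a DP.

The *model* $\mathcal F$ is the set of densities (1) with $\operatorname{supp}P_j\subset\operatorname{supp}P_j^*$ for all $j$. This is no restriction on the $P_j$ when the base measures have full support. The prior is carried by $\mathcal F$, and $\overline{\mathcal F}$ denotes its $L_1$ closure.

By the stick-breaking representation [12], $P_j$ has i.i.d. atoms with law $P_j^*$ and weights
$$
w_{jk}=\nu_{jk}\prod_{l<k}(1-\nu_{jl}),\qquad \nu_{jk}\sim\mathrm{Beta}(1,\alpha_j),
$$
where all sticks $\nu_{jk}$ and all atoms are independent. Let $\xi_{jk}$ be the $k$th atom of $P_j$, with a covariance atom recorded through its square root $S=\Sigma^{1/2}$. Then
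$$
F=\sum_{h\in\mathbb N^m}w_hK_{\xi_h},\qquad w_h=\prod_jw_{jh_j},\qquad \xi_h=(\xi_{0h_0},\dots,\xi_{J+1,h_{J+1}}).\tag{2}
$$
A mixture $f$ is always taken together with its sticks and atoms, and $\Pi$ denotes their joint law.

### 2.3 Theoretical Results

The data $y_1,y_2,\dots$ are i.i.d. with density $f_0$. Let $\mathrm{KL}(f_0;f)=\int f_0\log(f_0/f)$. We say that $f_0$ has the *KL property* if $\Pi\{\mathrm{KL}(f_0;f)<\gamma\}>0$ for every $\gamma>0$. **The base measures are arbitrary throughout this subsection.**

We begin with prior support.

**Lemma 2.1.** *If $f_0\in\overline{\mathcal F}$ is bounded and $\int\|y\|^2f_0(y)\,dy<\infty$, then $f_0$ has the KL property.*

The proof is in Section A1.1. For strong consistency, fix $\epsilon\in(0,1)$, write $[H]=\{1,\dots,H\}$, and put
$$
U=\{f:\|f-f_0\|_1>14\epsilon\},\qquad
\mathcal G_H=\Big\{f:\sum_{h\notin[H]^m}w_h\le\epsilon\Big\}.
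$$
The sieve $\mathcal G_H$ places no constraint on the atoms. The next result takes the place of an entropy bound.

**Theorem 2.2.** *For any density $f_0$ there is a constant $C>0$ with the following property. For all large $H$, there is a family $\mathcal A_H$ of at most $H^{CH}$ Borel sets such that every $f\in U\cap\mathcal G_H$ satisfies $F_0(A)-F(A)>2\epsilon$ for some $A\in\mathcal A_H$.*

The proof is in Section A1.2. A union bound then gives the main theorem, which is proved in Section A1.3.

**Theorem 2.3.** *Suppose that $f_0$ has the KL property. For every $t>0$ there is $b>0$ such that, almost surely,*
$$
\Pi\big(\|f-f_0\|_1>t\mid y_1,\dots,y_n\big)\le e^{-bn}\quad\text{for all large }n.
$$

The same holds for the Hellinger distance, whose square is at most the $L_1$ distance.

**Corollary 2.4.** *Let $f_0$ be bounded with a finite second moment. The posterior is strongly consistent at $f_0$ if and only if $f_0\in\overline{\mathcal F}$.*

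Sufficiency follows from Lemma 2.1 and Theorem 2.3. Necessity holds, even for convergence in probability, because the posterior is carried by $\mathcal F$.

The last result, proved in Section A1.4, shows that the condition $f_0\in\overline{\mathcal F}$ is a real restriction even when the base measures have full support.

**Proposition 2.5.** *Let $J\ge1$, and let $u$ and $v$ be columns of $\Psi_0$ and $\Psi_1$, respectively. Put $\mu_0=\frac\pi3(u+v)$ and*
$$
f_0(y)=\tfrac12\phi_I(y-\mu_0)+\tfrac12\phi_I(y+\mu_0).
$$
*Then $\|f-f_0\|_1\ge e^{-2}/24$ for every density $f$ of the form (1).*

### 2.4 Comparison to Related Results and Proofs

**The statement in [1].** Supplementary Section A1 of [1] uses three regularity conditions:

- (i) $f_0$ is positive and bounded, and $|\int f_0\log f_0|<\infty$;
- (ii) $\int f_0(y)\log\{f_0(y)/\inf_{\|x-y\|<\delta}f_0(x)\}\,dy<\infty$ for some $\delta>0$;
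- (iii) $f_0$ has a finite moment of some order greater than two.

A lemma there asserts the KL property under (i)–(iii). The main theorem asserts strong consistency in probability when $f_0$ satisfies that lemma and, for all large $z$,

- (2A) $P_j^*(\|\beta_j\|>z)<z^{-2(r+1)}$ for $j\le J$, where $r>(L-1)/2$;
- (2B) $P^*_\Sigma(\lambda_1(\Sigma^{-1})>z)<\exp(-c_1z^{c_2})$;
- (2C) $P^*_\Sigma(\lambda_L(\Sigma^{-1})<1/z)<z^{-c_3}$;
- (2D) $P^*_\Sigma(\lambda_1(\Sigma)/\lambda_L(\Sigma)>z)<z^{-\kappa}$, where $\kappa>L(L-1)$.

Here $c_1,c_2,c_3>0$. We state (2C) as in [9]. Its inner inequality is misprinted in [1], in a form that no measure satisfies.

The hypothesis on $f_0$ can be read in three ways, and our results settle each of them without (2A)–(2D).

1. If it means that $f_0$ has the KL property, the assertion follows from Theorem 2.3.
2. If it means that $f_0$ belongs to the model and satisfies (i)–(iii), the assertion follows from Corollary 2.4. The supports of the base measures must enter the definition of the model, since point masses satisfy (2A)–(2D).
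3. If it means that $f_0$ is any density satisfying (i)–(iii), the assertion is false. The density in Proposition 2.5 satisfies (i)–(iii), because it is bounded, has all moments and obeys $|\log f_0(y)|\lesssim1+\|y\|^2$. Under this reading, Corollary 2.4 proves every instance of the assertion that is true.

The theorem in [1] also records the intermediate step that the prior meets the sieve conditions of [9]. Our consistency proof does not use that step. For completeness we verify it separately in Lemma A2.

**The proof in [1].** Following [9], that proof builds separate nets for weights, coefficients, eigenvalues and orthogonal matrices, with a perturbation bound for each. It splits the sieve into shells by coefficient norm and condition number, and sums covering numbers against prior masses. It then invokes a general consistency theorem based on Hellinger tests. Its KL lemma relies on the theory of Wu and Ghosal [13].

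Here these steps are replaced by one lemma about a single Gaussian (Lemma A1), one grid, and a short argument that removes the first stick. Besides stick-breaking and basic measure theory, we use only three facts.

- *Hoeffding's inequality* [14]. If $\hat F_n$ is the empirical law of $n$ independent draws from $F$, each of the events $\pm\{\hat F_n(A)-F(A)\}\ge\epsilon$ has probability at most $e^{-2n\epsilon^2}$.
- *Scheffé's lemma.* Densities that converge pointwise to a density converge in $L_1$.
- *Weak support of the DP* [15, Chapter 4]. On a Polish space, the weak support of $\mathrm{DP}(\alpha,P^*)$ consists of all $P$ with $\operatorname{supp}P\subset\operatorname{supp}P^*$. This is needed only for Lemma 2.1.

**Borrowed ideas.** Truncating the sticks at order $n/\log n$ is taken from Shen, Tokdar and Ghosal [5] and from [9]. Testing with sets of the form $\{f_0>f\}$ goes back to Yatracos [16] and is used in [4]. The passage from tests to posteriors is the argument of Schwartz [2], in the sieve form of [3, 4].

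The idea of controlling remote components through the data rather than through prior tails appears in [8, 11, 17]. The qualitative fact that degenerating Gaussians either escape or collapse onto hyperplanes is used by Cai, Campbell and Broderick [18]. Using one Gaussian component as a lower bound in a KL estimate is a familiar device; see Nguyen [19] for a recent instance.

What we have not seen elsewhere is the removal of slabs from the test sets, and the resulting consistency theorem for arbitrary base measures.

## 3 Discussion

For fPDPM, the KL property alone gives strong consistency. In particular, no tail calculation is needed for the Laplace, multiplicative gamma or inverse-Wishart base measures considered in [1]. The proofs of Theorems 2.2 and 2.3 also apply unchanged with $m=1$ and atoms $\xi=(\mu,S)$. Hence the four tail conditions in the consistency theorem of Canale and De Blasi [9, Theorem 2] can be dropped as well.

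The real limitation of fPDPM lies in its support. By Proposition 2.5, it can fail to recover a population of two clusters whose means differ at two resolutions at once.

Our argument keeps $L$ fixed and gives no contraction rate. It also relies on the fast decay of DP weights, so it does not recover the results of [11] for general mixing priors.

---

# Supplementary Material

## A1 Proof of Theorems

### A1.1 Proof of Lemma 2.1

We first show that every $L_1$ ball about $f_0$ has positive prior mass. Suppose $P^{(k)}\to P$ weakly in each factor, so that the product measures converge weakly. The kernel in (1) is nonnegative and continuous, so $\liminf_kf_{P^{(k)}}\ge f_P$ pointwise. Dominated convergence gives
$$
\|f_P-f_{P^{(k)}}\|_1=2\int(f_P-f_{P^{(k)}})_+\to0 .
$$
Thus the $P$ for which $f_P$ lies in a given open ball about $f_0$ form a weakly open set. Since $f_0\in\overline{\mathcal F}$, this set meets the product of the weak supports of the $m$ independent DPs. It therefore has positive probability.

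Now fix $\gamma>0$, and remove the first stick and the first atom from each factor. The remaining variables define a mixture $\tilde f\sim\Pi$ that is independent of the removed ones. The terms of (2) with all $h_j\ge2$ have total density $\tilde f\prod_j(1-\nu_{j1})$. The term $h=(1,\dots,1)$ is a positive multiple of a Gaussian, so its density exceeds $q(y)=\exp\{-a(1+\|y\|^2)\}$ everywhere once $a$ is large. Also, $\prod_j(1-\nu_{j1})>e^{-\gamma}$ with positive probability. Hence, for some fixed $a$, there is an event of positive probability, determined by the removed variables, on which
$$
f\ge\max(e^{-\gamma}\tilde f,\;q).
$$
Put $W=\{y:\tilde f(y)<e^{-\gamma}f_0(y)\}$. On that event,
$$
\mathrm{KL}(f_0;f)\le2\gamma+\int_W\log^+(f_0/q)\,dF_0,\qquad F_0(W)\le\frac{\|\tilde f-f_0\|_1}{1-e^{-\gamma}} .
$$
The assumptions on $f_0$ make $\log^+(f_0/q)$ integrable under $F_0$. So the integral is less than $\gamma$ whenever $\|\tilde f-f_0\|_1$ is small enough. This is an independent event, and it has positive probability by the first paragraph. Thus $\Pi\{\mathrm{KL}(f_0;f)<3\gamma\}>0$. ∎

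### A1.2 Proof of Theorem 2.2

Choose a ball $B$ centered at the origin with $F_0(B^c)\le\epsilon$, and take $T$ and $c$ from Lemma A1 below. Let $H\ge1/\epsilon$ be so large that every set of volume at most $c/H$ has $F_0$-mass at most $\epsilon$. Put $\rho=H^{-m-1}$.

*The grid.* Cut $[0,1]$ into intervals of length $\rho/m$. In each of the $m$ atom spaces, use a cubic grid to cut the set $\{\|\cdot\|\le T\}$ into cells of diameter at most $\rho/m$, and count its exterior as one more cell. Call two members of $U\cap\mathcal G_H$ equivalent if, for all $j$ and all $k\le H$, their weights $w_{jk}$ lie in the same interval and their atoms $\xi_{jk}$ lie in the same cell.

Each of these $2mH$ labels takes at most a fixed power of $H$ values, so there are at most $H^{CH}$ classes. If $f$ and $f'$ are equivalent and $h\in[H]^m$, then
$$
|w'_h-w_h|\le\rho,\qquad\text{and either}\quad\|\xi'_h\|>T\quad\text{or}\quad\|\xi'_h-\xi_h\|\le\rho.\tag{3}
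$$

*One set for each class.* Pick a member $f$ of the class and let $D=\{y:f_0(y)>f(y)\}$. Then
$$
F_0(D)-F(D)=\tfrac12\|f-f_0\|_1>7\epsilon .
$$
Let $N_h$ be the set that Lemma A1(b) assigns to $\xi_h$ and $\rho$, and define
$$
A=(D\cap B)\setminus\bigcup_{h\in[H]^m}N_h .
$$
The union has volume at most $cH^m\rho=c/H$. Therefore $F_0(A)\ge F_0(D)-2\epsilon$.

Let $f'$ be any member of the class. In both cases of (3), Lemma A1 gives $K_{\xi'_h}(A)\le K_{\xi_h}(A)+\epsilon$. Since $f'\in\mathcal G_H$,
$$
F'(A)\le\epsilon+\sum_{h\in[H]^m}w'_h\{K_{\xi_h}(A)+\epsilon\}\le2\epsilon+H^m\rho+F(A)\le F(A)+3\epsilon.\tag{4}
$$
As $A\subset D$, we conclude that
$$
F_0(A)-F'(A)\ge F_0(D)-F(D)-5\epsilon>2\epsilon .
$$
These sets $A$, one for each class, form $\mathcal A_H$. ∎

### A1.3 Proof of Theorem 2.3

Choose $\epsilon\in(0,1)$ with $14\epsilon\le t$. It suffices to bound the posterior mass of $U$.

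If $f\notin\mathcal G_H$, then for some $j$ we have $\sum_{k>H}w_{jk}=\prod_{k\le H}(1-\nu_{jk})>\epsilon/m$. The variables $-\log(1-\nu_{jk})$, $k\le H$, are independent exponentials with rate $\alpha_j$, so their joint density is at most $\alpha_j^H$. Integrating over the simplex where their sum is below $\log(m/\epsilon)$ gives, for large $H$,
$$
\Pi(\mathcal G_H^c)\le\sum_j\frac{\{\alpha_j\log(m/\epsilon)\}^H}{H!}\le H^{-H/2}.\tag{5}
$$
Take $H=\lfloor\delta n/\log n\rfloor$ with $\delta=\epsilon^2/C$. For large $n$ we have $\delta n/2\le H\log H\le\delta n$. Hence $|\mathcal A_H|\le e^{n\epsilon^2}$ and $\Pi(\mathcal G_H^c)\le e^{-\delta n/4}$.

Let $E_n$ be the event that $\hat F_n(A)\ge F_0(A)-\epsilon$ for all $A\in\mathcal A_H$. By Hoeffding's inequality and Theorem 2.2,
$$
F_0^n(E_n^c)\le e^{-n\epsilon^2},\qquad F^n(E_n)\le e^{-2n\epsilon^2}\quad\text{for }f\in U\cap\mathcal G_H .
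$$

The posterior mass of $U$ is $\int_UR_n\,d\Pi\big/\int R_n\,d\Pi$, where $R_n(f)=\prod_{i\le n}f(y_i)/f_0(y_i)$. By Fubini's theorem, for some $b>0$ and all large $n$,
$$
\mathbb E_{F_0}\Big[1_{E_n}\int_UR_n\,d\Pi\Big]\le\int_UF^n(E_n)\,d\Pi\le e^{-2n\epsilon^2}+e^{-\delta n/4}\le e^{-3bn}.
$$
Markov's inequality and the Borel–Cantelli lemma show that, almost surely, for all large $n$ the event $E_n$ occurs and the numerator is at most $e^{-2bn}$.

For each $f$ with $\mathrm{KL}(f_0;f)<b$, the strong law gives $e^{bn}R_n(f)\to\infty$ almost surely. Such $f$ have positive prior mass. By Fubini's theorem and Fatou's lemma, $e^{bn}\int R_n\,d\Pi\to\infty$ almost surely. So the denominator eventually exceeds $e^{-bn}$, and the ratio is eventually at most $e^{-bn}$. ∎

### A1.4 Proof of Proposition 2.5

Write $\chi$ for characteristic functions, and put $\Delta(f)=\chi_f(u+v)\,\chi_f(-u)\,\chi_f(-v)$. A density of the form (1) has
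$$
\chi_f(x)=g(x)\prod_{j\le J}\chi_{P_j}(\Psi_j^{\mathsf T}x),\qquad g(x)=\int e^{-x^{\mathsf T}\Sigma x/2}\,dP_{J+1}(\Sigma)>0 .
$$
Since the blocks $\Psi_j$ are mutually orthogonal,
$$
\Delta(f)=g(u+v)\,g(u)\,g(v)\,|\chi_{P_0}(\Psi_0^{\mathsf T}u)|^2\,|\chi_{P_1}(\Psi_1^{\mathsf T}v)|^2\ge0 .
$$
On the other hand, $\chi_{f_0}(x)=\cos(x^{\mathsf T}\mu_0)\,e^{-\|x\|^2/2}$, so
$$
\Delta(f_0)=e^{-2}\cos(2\pi/3)\cos^2(\pi/3)=-e^{-2}/8 .
$$
Characteristic functions are bounded by one, and $|\chi_f-\chi_{f_0}|\le\|f-f_0\|_1$. Hence $e^{-2}/8\le|\Delta(f)-\Delta(f_0)|\le3\|f-f_0\|_1$. ∎

## A2 Additional Lemmas

**Lemma A1.** *Let $B$ be the ball of radius $R$ centered at the origin, and let $\epsilon\in(0,1)$. There are constants $T$ and $c$ such that:*

*(a) $K_\xi(B)\le\epsilon$ whenever $\|\xi\|>T$.*

*(b) For every $\xi$ and $\rho>0$ there is a Borel set $N\subset B$ of volume at most $c\rho$ such that*
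$$
K_{\xi'}(A)\le K_\xi(A)+\epsilon\qquad\text{for all Borel }A\subset B\setminus N\text{ and all }\xi'\text{ with }\|\xi'-\xi\|\le\rho .
$$

*Proof.* (a) Take $T=\sqrt L\,(R+2R/\epsilon)$. Some coordinate of $\mu+SZ$ has law $N(a,s^2)$ with $a^2+s^2>T^2/L$. Since $e^{-z^2/2}\le(1+z^2)^{-1/2}$, its density at any $x\in[-R,R]$ is at most
$$
\{s^2+(x-a)^2\}^{-1/2}\le(T/\sqrt L-R)^{-1}=\epsilon/(2R).
$$
Integrating over $[-R,R]$ proves (a).

(b) By Scheffé's lemma there is $\eta\in(0,1)$ such that the laws of $Z$ and $a+(I+E)Z$ differ by at most $\epsilon$ on every Borel set whenever the vector $a$ and the matrix $E$ have norm at most $\eta$. Apply the map $y\mapsto S^{-1}(y-\mu)$, with $a=S^{-1}(\mu'-\mu)$ and $E=S^{-1}(S'-S)$. This gives
$$
\max(\|\mu'-\mu\|,\|S'-S\|)\le\eta\lambda_L(S)\quad\Longrightarrow\quad\sup_A|K_{\xi'}(A)-K_\xi(A)|\le\epsilon.\tag{6}
$$
So if $\lambda_L(S)\ge\rho/\eta$, we may take $N=\emptyset$.

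Otherwise there is a unit vector $v$ with $\|Sv\|<\rho/\eta$. For $\|\xi'-\xi\|\le\rho$,
$$
\mathbb E\,|v^{\mathsf T}(\mu'+S'Z-\mu)|\le\rho+\|S'v\|\le3\rho/\eta .
$$
By Markov's inequality, $K_{\xi'}$ puts mass at most $\epsilon$ outside the slab $\{y:|v^{\mathsf T}(y-\mu)|\le3\rho/(\eta\epsilon)\}$. Let $N$ be the intersection of this slab with $B$. Its volume is at most $c\rho$, where $c=6(2R)^{L-1}/(\eta\epsilon)$. ∎

The proof of consistency is now complete. The remaining lemma is not used above. It verifies the intermediate clause of the theorem in [1], which asks for sieves $\mathcal F_n=\bigcup_i\mathcal F_{n,i}$ such that

- (1A) $\Pi(\mathcal F_n^c)$ is exponentially small in $n$;
- (1B) $e^{-(4-c)n\epsilon^2}\sum_i\{\mathcal N_i\,\Pi(\mathcal F_{n,i})\}^{1/2}\to0$ for some $c>0$, where $\mathcal N_i$ is the $2\epsilon$-covering number of $\mathcal F_{n,i}$.

Because $\epsilon$ and $t$ below are arbitrary, the lemma gives (1B) with all covering numbers equal to one, in either the $L_1$ or the Hellinger metric. Its proof uses the shell argument of [9].

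**Lemma A2.** *Assume (2A)–(2D), and let $\epsilon\in(0,1)$ and $t>0$. There are sets $\mathcal F_n$ that satisfy (1A) and increase to a set of prior probability one. For large $n$, $\mathcal F_n$ has a countable partition into pieces $\mathcal F_{n,i}$ of $L_1$ diameter at most $6\epsilon$ with $\sum_i\Pi(\mathcal F_{n,i})^{1/2}\le e^{tn}$.*

*Proof.* Let $H=\lfloor\delta n/\log n\rfloor$, with $\delta>0$ chosen below, and let $s=n^{-1/(2c_2)}$. Let $\mathcal F_n$ be the part of $\mathcal G_H$ on which the first $H$ covariance atoms satisfy $\lambda_L(S)\ge s$. By (5) and (2B), $\Pi(\mathcal F_n^c)\le e^{-\delta n/4}+He^{-c_1n}$ for large $n$. This is (1A).

Form classes in $\mathcal F_n$ as in Section A1.2, with the same weight intervals but with the cells described next. By the Cauchy–Schwarz inequality, a set of mass $p$ cut into $M$ cells contributes at most $\sqrt{Mp}$ to the sum of the square roots of the cell masses.

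*Coefficients.* Cut the unit ball into $O(s^{-L})$ cells, and each shell $2^l\le\|\beta_j\|<2^{l+1}$, $l\ge0$, into $O((2^l/s)^L)$ cells, all of diameter at most $\eta s/m$. By (2A) the shell has mass $O(2^{-2l(r+1)})$. Since $2(r+1)>L$, the sum of square roots is $O(s^{-L/2})$.

*Covariances.* For $i,l\ge0$, cut the shell
$$
2^is\le\lambda_L(S)<2^{i+1}s,\qquad2^l\le\lambda_1(S)/\lambda_L(S)<2^{l+1}
$$
into $O(2^{lL(L+1)/2})$ cells of diameter at most $\eta2^is$. By (2C) and (2D), its mass is at most a constant times
$$
\min\{(2^is)^{-2c_3},\,2^{-2l\kappa}\}\le(2^is)^{-c_3/2}\,2^{-3l\kappa/2}.
$$
Since $3\kappa>3L(L-1)\ge L(L+1)$, the sum of square roots is $O(s^{-c_3/4})$.

Within a class, (6) applies to every component with $h\in[H]^m$. So (4) holds for all Borel sets $A$, and the class has $L_1$ diameter at most $6\epsilon$.

The atoms are independent, and each of the $mH$ weights has polynomially many labels in $n$. Therefore $\sum_i\Pi(\mathcal F_{n,i})^{1/2}\le n^{C'H}\le e^{C'\delta n}$ for large $n$, where $C'$ does not depend on $\delta$. Take $\delta=t/C'$. Finally, replacing $\mathcal F_n$ by $\bigcap_{n'\ge n}\mathcal F_{n'}$ preserves (1A) and the bound on the sum, and makes the sets increase to a set of probability one. ∎
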